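# Variable Selection in Panel Models with Staggered Breaks: Stepwise Search Attains the Bayes Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study panel regressions in which many candidate regressors are activated and deactivated at unknown dates. Suppose that activations arrive at staggered dates from the start of the sample, and that neither their rate nor the error variance falls. We prove that a polynomial-time stepwise regression then has the same limiting mean squared forecast error as the best possible forecast. Up to a vanishing share and boundary ties, it also finds every regressor that an exhaustive Bayesian search can find. At a constant activation rate the optimal error has a closed form. The timing of the breaks is decisive: if the same activations occur at common dates, there is a parameter range in which screening procedures find a vanishing share of the regressors and local samplers need exponential time.

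**Keywords:** Variable selection, Structural breaks, Panel data, Forecasting, Computational complexity

**JEL classifications:** C11, C23, C53, C55

## 1. Introduction

Economists who search a long list of predictors rarely find that the same ones matter throughout their sample. Return predictors can be sparse and short-lived (Chinco et al. 2019), the determinants of leverage differ across regimes (Smith, Timmermann and Zhu 2019), and forecasting models increasingly let variables enter and leave (Ročková and McAlinn 2021).

Smith, Timmermann and Zhu (2019) construct a posterior over break dates and regime-specific sets of regressors, and obtain its contraction rate for fixed numbers of regressors and breaks. They stress that breaks enlarge an already difficult search, and in their simulations selection deteriorates as regressors are added. This leaves three questions. Which short-lived regressors can be found? How well can one forecast while the relevant set keeps changing? Can these limits be reached without an exponentially large search?

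The last question looks unpromising. Even without breaks, there is a range of sample sizes in which exhaustive search succeeds and no fast method is known (Reeves et al. 2021; Gamarnik and Zadik 2022).

This paper shows that staggered breaks remove this gap. Let regressors be activated at random dates, with coefficient paths drawn from an arbitrary distribution subject to a bound on their variation. If neither the activation rate nor the error variance falls, a stepwise regression attains the optimal limiting forecast error, including its constant. It needs no knowledge of the dates, the paths or the covariance of the regressors, and the errors may be cross-sectionally and serially dependent. If the rate or the variance does fall, the total decline bounds the loss.

The optimal error has a simple form. Take $n$ units, $T$ periods and $r$ candidates. Suppose that $\nu$ regressors are activated per period, all follow the same path after activation, and together they explain a share $R^2$ of the variance. Relative to the error variance, the smallest attainable mean squared forecast error is asymptotically

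$$\min\left\{\left(\frac{r}{nT}\right)^{2\nu/n},\ \frac{1}{1-R^2}\right\}.$$

The mechanism runs through the residual variance. Regressors that have not been found act as noise. After a common break they all mask each other equally. Under staggered breaks, the oldest missing regressor had a spell in which little else was missing. Weighting periods by their residual variance exploits that spell, and finding this regressor creates such a spell for the next one.

Three strands of earlier work are relevant. The first treats selection under instability. Rinaldo et al. (2021), Guha and Datta (2021) and Chudik et al. (2024) give consistency results and rates. Arpino et al. (2024) give exact asymptotics for a message-passing estimator with finitely many common breaks. These papers do not determine the smallest attainable forecast error.

The second strand treats stable sparse regressions. Our statistical benchmark extends the subset conditions of Jin et al. (2011) and Scarlett and Cevher (2017), and the threshold of Reeves et al. (2021), to time-varying coefficients. Takeuchi (2024) analyzes message passing at the scale we use. Our algorithm adapts the stagewise thresholding of Donoho et al. (2012) and Joseph and Barron (2014).

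The third and closest strand is spatial coupling in information theory. There, an engineer staggers the components of a code or a measurement matrix so that iterative decoding becomes optimal (Kudekar et al. 2011; Krzakala et al. 2012; Donoho et al. 2013; Truhachev and Schlegel 2019; Rush et al. 2021). The mechanism just described is theirs, and for identical coefficient paths our selection threshold corresponds to their capacity formula. Differentiating along a time shift, as in our Lemma A.3, also comes from that literature (Donoho et al. 2013; Yedla et al. 2014).

In those papers the staggering is designed and known to the decoder, and performance is judged by recovery within the sample. Here the dates and paths are unknown and heterogeneous. We determine the optimal error at the end of the sample, where recent activations are still undetected, and prove a matching lower bound for all forecasts.

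Section 2 states the main result. Section 3 develops the Bayesian benchmark, Section 4 covers estimation, and Section 5 concludes. All proofs are in the Appendix.

## 2. Staggered Breaks in Panel Models: A Theoretical Framework

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\circ$ for the entrywise product. The letter $C$ denotes constants that depend only on those in the assumptions. "W.h.p." means with probability tending to one.

### 2.1. Setup and notations

The model is

$$y_{it}=X_{it}'\beta_t+\varepsilon_{it},\qquad 1\le i\le n,\quad 1\le t\le T+1, \tag{1}$$

with $X_{it}\in\mathbb R^r$. We observe periods $1,\dots,T$ and forecast period $T+1$. Put

$$N=nT,\qquad L=\log(r/N),\qquad s=N/(2L).$$

All limits are taken as $L\to\infty$ and $s\to\infty$. The ratio of $n$ to $T$ is unrestricted, and $n=1$ is allowed.

Locating one regressor costs about $L$ units of log-likelihood, and a coefficient of size $s^{-1/2}$ has a squared $t$-statistic of order $2L$. The critical case therefore has order $s$ relevant regressors with coefficients of order $s^{-1/2}$.

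**Assumption 1.** *There are $m\le Cs$ nonrandom paths $b_a=(b_{at})_{t\le T+1}$ with $|b_{a1}|+\sum_t|b_{a,t+1}-b_{at}|\le Cs^{-1/2}$. A uniformly random injection $\pi$ assigns them to regressors: $\beta_{\pi(a),t}=b_{at}$, and all other coefficients are zero. The error variances satisfy $1/C\le\sigma_t^2\le C$ and $\sum_t|\sigma_{t+1}^2-\sigma_t^2|\le C$.*

Assumption 1 places no limit on the number of break dates or the length of regimes. We write $S$ for the set of relevant regressors and identify a path with its regressor when no confusion can arise.

**Assumption 2.** *The $X_{it}$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ has unit diagonal, eigenvalues at least $1/C$ and absolute row sums at most $C$. The arrays $\pi$, $X$ and $\varepsilon$ are independent, $E\varepsilon_{it}^2=\sigma_t^2$, and $N^{-1}\sum_{t\le t_0}\sum_i(\varepsilon_{it}^2-\sigma_t^2)=o_P(1)$ for every sequence $t_0\le T$.*

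Dependence among the errors is restricted only by a law of large numbers. Our lower bounds concern the following special case.

**Assumption 3.** *Assumption 2 holds with $\Sigma=I$ and independent errors $\varepsilon_{it}\sim N(0,\sigma_t^2)$.*

For $A\subset S$, $a\in S$ and $c\ge0$, define

$$v_t(A)=\sigma_t^2+\sum_{a'\in S\setminus A}b_{a't}^2,\qquad q_a(A)=\frac sT\sum_{t=1}^T\frac{b_{at}^2}{v_t(A)},\qquad F_c(A)=\frac{c|A|}{s}+\frac1T\sum_{t=1}^T\log v_t(A). \tag{2}$$

Here $v_t(A)$ is the residual variance once $A$ has been found. The score $q_a(A)$ is the noncentrality of the test for regressor $a$, divided by $2L$. The function $F_c$ is a population information criterion.

Let $A_c^*$ minimize $F_c$. Let $A_c^\circ$ be the set reached from $\emptyset$ by adding regressors with $q_a(A)>c$, one at a time, until none is left. These sets represent exhaustive and greedy search, respectively.

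Finally, let $\mathcal R(\hat\beta)=\sigma_{T+1}^2+(\hat\beta-\beta_{T+1})'\Sigma(\hat\beta-\beta_{T+1})$. Its expectation is the mean squared error of the forecast $X_{i,T+1}'\hat\beta$.

### 2.2. Theoretical results

We now specify staggered activation.

**Assumption 4.** *We have $T\to\infty$, and $\sigma_t^2=\sigma^2(t/T)$ for a fixed positive Lipschitz function. The paths are $b_{at}=s^{-1/2}g_a(t/T-x_a)$, where the pairs $(x_a,g_a)$ form a Poisson process with intensity $s\rho(x)\,dx\,G(dg)$ for $0\le x\le1$. The rate $\rho\ge0$ is fixed, right-continuous and of bounded variation. The law $G$ is a fixed distribution on functions that vanish on $(-\infty,0)$ and have total variation at most $C$. Given the paths, $\pi$ is drawn as in Assumption 1.*

Regressor $a$ is activated at date $x_aT$ and then follows the profile $g_a$. A profile may break repeatedly, change sign, drift or switch off. No regressor is active before the sample starts. Assumption 4 implies Assumption 1 w.h.p.

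Fix a horizon $\tau\in(0,1]$, and let $\chi(x,g)$ indicate the regressors that have not been found. The limiting versions of $v_t$ and $q_a$ are

$$v(u)=\sigma^2(u)+\int_0^\tau\rho(x)\,E\big[\chi(x,g)\,g(u-x)^2\big]dx,\qquad Q(x,g;v)=\int_0^\tau\frac{g(u-x)^2}{v(u)}\,du, \tag{3}$$

where $g\sim G$ and $0\le u\le\tau$.

Start from $\chi\equiv1$, and alternate between computing $v$ and setting $\chi=\mathbf 1\{Q\le1\}$. The iterates $\bar v^{(i)}$ decrease to a limit $\bar v$. Starting from $\chi\equiv0$ and using $\chi=\mathbf 1\{Q<1\}$ gives iterates $\underline v^{(i)}$ that increase to a limit $\underline v\le\bar v$. By monotone convergence, each limit is a fixed point of its own iteration.

Write $\bar V=\bar v(1)$ and $\underline V=\underline v(1)$ for $\tau=1$. Let $D$ be the total downward variation of $\rho$ on $[0,1]$ plus that of $\log\sigma^2$.

**Theorem 1.** *Let Assumptions 2 and 4 hold. Let $\hat J$ and $\hat\beta$ be the selected set and forecasting coefficients from the stepwise procedure of Section 4, with its parameter $K$ tending to infinity slowly enough. Then:*

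1. *$\underline V\le\bar V\le e^{D}\,\underline V$.*
2. *$\mathcal R(\hat\beta)\le\bar V+o_P(1)$.*
3. *Under Assumption 3, every forecast $\hat y$ based on the sample and $X_{i,T+1}$ satisfies $\liminf E(y_{i,T+1}-\hat y)^2\ge\underline V$. This holds even if the forecaster knows the list of paths and has unlimited computing power.*
4. *If $D=0$, then $|A_c^*\setminus\hat J|=o_P(s)$ for every $c>1$.*

When $D=0$, parts 1–3 show that the stepwise forecast attains the Bayes risk under Assumption 3, and performs at least as well throughout Assumption 2. Capping $\|\hat\beta\|$ at a large constant turns part 2 into a bound in expectation. Nothing requires the process to have reached a steady state.

Part 4 is the counterpart for selection. Theorem 2 below shows that no method finds more than $o_P(s)$ regressors outside $A_c^*$ for any $c<1$. Apart from ties at $c=1$, stepwise search therefore finds whatever can be found.

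At a constant activation rate, the common value $V=\bar V=\underline V$ can be evaluated.

**Corollary 1.** *Suppose that $\rho$ is constant, $\sigma^2\equiv1$, and the profiles vanish outside $[0,\ell]$ with $\ell\le1$. Put $H=\int g^2$, $\omega=\rho\,EH$ and*

$$V_0=\min_{z\ge0}\ \big(1+\rho\,E[H\,\mathbf 1\{H\le z\}]\big)\exp\{\rho\,P(H>z)\}.$$

*Then $V_0\exp(-\rho\omega/\lfloor1/\ell\rfloor)\le V\le V_0$. If $g$ is nonrandom, then $V=\min\{e^\rho,1+\omega\}$.*

The two bounds merge when episodes are short relative to the sample. Each kind of episode is then either ignored, which adds to the variance, or tracked, which multiplies the variance by a factor that does not depend on the size of its coefficients. With $\nu=\rho s/T$ activations per period, $e^\rho=(r/N)^{2\nu/n}$. Since $R^2=\omega/(1+\omega)$, this gives the formula in the Introduction.

### 2.3. Effect of the timing of the breaks

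The next result holds the activation rate, duration and strength of the regressors fixed, and varies only their timing. The screening procedures and local samplers it mentions are defined in Section 4.2.

**Corollary 2.** *Let Assumption 3 hold with $\sigma_t^2=1$ and $T\to\infty$. Let all profiles satisfy $g^2=\omega(\rho\ell)^{-1}\mathbf 1_{(0,\ell]}$ and $g\ge0$, where $1/\ell$ and $\ell T$ are integers. Put $R^2=\omega/(1+\omega)$ and suppose that*

$$R^2<\rho<-\log(1-R^2).$$

1. *Suppose that $\lfloor\rho\ell s\rfloor$ regressors are activated together at each of the dates $0,\ell T,\dots,T-\ell T$. The posterior of Section 3, with $c$ close to one, finds all but $o_P(s)$ of them. Every screening procedure finds $o_P(s)$ of them, and local samplers need exponential time.*
2. *Suppose that activations follow Assumption 4 with constant rate $\rho$. The stepwise procedure of Theorem 1 finds all but $o_P(s)$ of the regressors whose episodes end by date $T$, and attains the optimal forecast error $e^\rho$.*
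3. *Suppose that the process in part 2 starts at $x=-\ell$, so that it is already running when the sample begins. Then every screening procedure finds $o_P(s)$ relevant regressors.*

For $R^2=0.9$ the range is $0.9<\rho<2.30$. At $\rho=1$, the stepwise forecast in part 2 has error $2.72$, against $10$ for a forecast that finds nothing. Parts 2 and 3 show that a screening procedure can keep up with a changing model in circumstances where it cannot catch up with it.

## 3. A Bayesian Panel Break Model with Many Regressors

### 3.1. Prior distributions

We use a conjugate break prior of the kind in Smith, Timmermann and Zhu (2019), with one additional layer so that the cost of locating a regressor is paid only once.

Fix $c>1$. Each regressor enters a *pool* $J$ independently with probability $e^{-cL}$. The number of breaks has a fixed distribution with full support, truncated at $T-1$, and their dates are uniform. Within each regime, the variance has a fixed inverse gamma distribution and each member of $J$ is active with probability $1/2$. Active slopes are independent normal with mean zero and variance equal to the regime's variance divided by $s$. We call this prior $\Pi_c$ and combine it with the Gaussian likelihood.

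### 3.2. Posterior distribution

The following result covers every pattern of breaks allowed by Assumption 1.

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

1. *If $J$ is drawn from the posterior under $\Pi_c$, then $|J\setminus S|=o_P(s)$, and $|A_{c'}^*\setminus J|=o_P(s)$ for every $c'>c$.*
2. *Let $c_0<1$. Every selection rule with $|\hat J|=O_P(s)$ satisfies $|\hat J\cap(S\setminus A^*_{c_0})|=o_P(s)$, and every forecast satisfies $E(y_{i,T+1}-\hat y)^2\ge v_{T+1}(A_{c_0}^*)-o(1)$. Both statements allow the list of paths and the variances to be known.*

Thus the minimizer of $F_1$ separates, up to ties, the regressors that the data reveal from those they do not.

## 4. Estimation

### 4.1. A stepwise procedure

Choose an integer $K$ and put $\epsilon=1/K$. Split the sample into $\min\{K,T\}$ consecutive blocks $I_k$ whose lengths differ by at most one. Let $N_k=n|I_k|$, and let $X_{jk}\in\mathbb R^{N_k}$ hold regressor $j$ in block $k$. Start from $J=\emptyset$.

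Step 1: **Estimating the slopes.** In each block, regress $y$ on the regressors in $J$ by least squares. Call the coefficients $\hat\beta_k$ and the residuals $\hat e_k$.

Step 2: **Scoring the candidates.** Compute $\hat z_{jk}=X_{jk}'\hat e_k/\|\hat e_k\|$. This standardizes each block by its own residual variance.

Step 3: **Selecting variables.** Add to $J$ every $j$ with $\sum_k\hat z_{jk}^2>2L(1+\epsilon)$.

Step 4: **Stopping.** If at least $\epsilon s$ regressors were added, return to Step 1. Otherwise repeat Step 1 once and stop. Report $\hat J=J$, and let $\hat\beta$ be the coefficient vector of the last block.

Each round takes one pass through the data and at most $K$ regressions. Let $\bar\beta_k$ be the average of $\beta_t$ over $I_k$, and let $\bar\beta_{A,k}$ keep only its entries in $A$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $K$. There is a constant $C_1$, not depending on $K$, such that w.h.p. the procedure stops within $C_1K$ rounds and $|\hat J|\le C_1s$. With $\hat A=\hat J\cap S$,*

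$$|A^\circ_{1+C_1\epsilon}\setminus\hat A|=o_P(s),\qquad\max_k\|\hat\beta_k-\bar\beta_{\hat A,k}\|=o_P(1).$$

*If $\Sigma=I$, then also $|\hat J\setminus S|=o_P(s)$.*

As $K$ grows, the block estimates recover in mean square the whole paths of the selected regressors, including their inactive spells. With correlated regressors, $\hat J$ may contain proxies for relevant variables, but their estimated coefficients are jointly negligible.

### 4.2. Limits of screening and local sampling

A *screening procedure* observes $y$ and learns about the columns $X_j\in\mathbb R^N$ through two operations. A *screen* picks $w\in\mathbb R^N$ and returns $w'X_j$ for every $j$. An *inspection* returns one column in full. Operations are chosen adaptively, with unlimited computation in between. The procedure may use $o(N)$ screens and $M=Ne^{o(L)}$ inspections, and it selects among the inspected regressors.

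This class includes the procedure above and $o(N)$ steps of matching pursuit or $L_2$-boosting. Each may be followed by an exhaustive search over the retained regressors.

A *local sampler* is a Markov chain that leaves the posterior of Section 3 invariant and changes $o(s)$ members of the pool per step. It starts from the posterior conditional on $J=\emptyset$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $c_0<1$.*

1. *Every screening procedure inspects only $o_P(s)$ members of $S\setminus A_{c_0}^\circ$.*
2. *Suppose that $A_{c_0}^\circ=\emptyset$. For each $\delta>0$ there is $\kappa>0$ such that w.h.p. a local sampler has $|J\cap S|<\delta s$ throughout its first $e^{\kappa N}$ steps.*

## 5. Conclusion

Whether breaks make variable selection computationally hard depends on their timing. When activations are staggered from the start of the sample, and neither their rate nor the error variance declines, exhaustive search offers no first-order gain over a stepwise regression that allows the residual variance to change.

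Three limitations should be kept in view. The results are first-order asymptotics for Gaussian, exogenous regressors, and convergence may be slow because it relies on $\log(r/N)$ being large. Selection is correct up to a vanishing share of regressors. Finally, Theorem 4 covers screening procedures and local samplers rather than all polynomial-time algorithms. The optimality statement in Theorem 1 carries no such restriction.

## Appendix A. Proofs

The proofs of Theorems 2–4 do not use Theorem 1. We repeatedly use $Ls=N/2$ and $m=o(N)$, together with three standard inequalities (Vershynin 2018, Theorems 5.2.2, 4.6.1 and 2.8.2).

- **(G1)** A $\kappa$-Lipschitz function $f$ of a Gaussian vector with covariance at most $CI$ satisfies $P(f>Ef+\kappa x)\le2e^{-x^2/C}$.
- **(G2)** The sample second-moment matrix of $N_0$ independent $N(0,\Sigma_0)$ vectors in $\mathbb R^d$ is within $C\|\Sigma_0\|(x+x^2)$ of $\Sigma_0$ with probability at least $1-2e^{-u}$, where $x=\sqrt{(d+u)/N_0}$.
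- **(G3)** For independent standard normal $\xi_i$, weights $|c_i|\le C$ and $0<\eta\le1$, we have $P(|\sum_{i\le N}c_i(\xi_i^2-1)|>\eta N)\le2e^{-\eta^2N/C}$.

### A.1. Preliminary lemmas

The block versions of $v_t$ and $q_a$ are

$$\tilde v_k(A)=\frac1{|I_k|}\sum_{t\in I_k}\big(\sigma_t^2+\|\beta_t-\bar\beta_{A,k}\|^2\big),\qquad\tilde q_a(A)=\frac sT\sum_k\frac{|I_k|\,\bar\beta_{ak}^2}{\tilde v_k(A)}.$$

**Lemma A.1.** *Under Assumption 1:*

(a) *$q_a(A)$ is bounded by $C$, is nondecreasing in $A$, and satisfies $|q_a(A)-q_a(A')|\le C|A\triangle A'|/s$. If $q_a(A)\le c$ for all $a\notin A$, then $A_c^\circ\subset A$.*

(b) *For $B\subset A$, $\ \sum_{a\in A\setminus B}q_a(B)\le s\{F_0(B)-F_0(A)\}\le\sum_{a\in A\setminus B}q_a(A)$.*

(c) *If $A$ is $A_c^\circ$ or $A_c^*$, then $q_a(A)\ge c$ for $a\in A$ and $q_a(A)\le c$ for $a\notin A$.*

(d) *For $c'<c<c''$ and every $A$,*
$$s\{F_c(A)-\min F_c\}\ge\max\big\{(c-c')|A\setminus A_{c'}^*|,\ (c''-c)|A_{c''}^*\setminus A|\big\}.$$

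(e) *$T^{-1}\sum_k\sum_{t\in I_k}|\tilde v_k(A)-v_t(A)|\le C\epsilon$ and $|\tilde q_a(A)-q_a(A)|\le C\epsilon$.*

*Proof.* The first claims in (a) follow from $b_{at}^2\le C/s$ and $v_t\ge1/C$. By monotonicity, the construction of $A_c^\circ$ can never leave a set with the stated property.

Part (b) follows from $(x-y)/x\le\log(x/y)\le(x-y)/y$. Part (c) holds for $A_c^\circ$ by monotonicity. For $A_c^*$, apply (b) to a single addition or deletion.

For (d), the increment $F_c(A\cup\{a\})-F_c(A)$ is nonincreasing in $A\not\ni a$, so
$$F_c(A\cap B)+F_c(A\cup B)\le F_c(A)+F_c(B).$$
Hence $F_{c'}(A\cap A_{c'}^*)\le F_{c'}(A)$ and $F_{c''}(A\cup A_{c''}^*)\le F_{c''}(A)$. Rewriting these two inequalities in terms of $F_c$ gives (d).

Part (e) is trivial if the blocks are single periods. Otherwise $|I_k|\le2\epsilon T$. The oscillations over the blocks sum to at most $Cs^{-1/2}$ for each path and to at most $C$ for $\sigma_t^2$. This gives the first bound, as well as $(s/T)\sum_k\sum_{t\in I_k}|\bar\beta_{ak}^2-b_{at}^2|\le C\epsilon$. Together these imply the second bound. ∎

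For each regressor $j$, let $a(j)\in S$ maximize $|\Sigma_{ja}|$, so that $a(j)=j$ on $S$. Put $W_j=\sum_{a\in S\setminus\{a(j)\}}|\Sigma_{ja}|$. Let $e_k(A)\in\mathbb R^{N_k}$ have entries $y_{it}-X_{it}'\bar\beta_{A,k}$ for $t\in I_k$. Let $X_{U,k}$ collect the columns in a set $U$ for block $k$.

**Lemma A.2.** *Let Assumptions 1 and 2 hold, with $K$ fixed.*

(a) *$\sum_jW_j^2=o_P(s)$. Also, $x'\Sigma x=\|x\|^2+o_P(1)$ uniformly over vectors $x$ supported on $S$ with entries bounded by $Cs^{-1/2}$.*

(b) *Uniformly in $A\subset S$,*
$$\|e_k(A)\|^2/N_k=\tilde v_k(A)+o_P(1),\qquad\big\|X_{S,k}'e_k(A)/N_k-(\Sigma\bar\beta_{S\setminus A,k})_S\big\|=o_P(1).$$

*Proof.* We have $W_j^2\le\sum_{a\ne a'\in S}|\Sigma_{ja}\Sigma_{ja'}|$, whose mean over $\pi$ is at most $C(m/r)^2$. Summing over $j$ gives $Cm^2/r=o(s)$. The second claim in (a) follows from $|x'(\Sigma-I)x|\le Cs^{-1}\sum_{j\in S}W_j$ and the Cauchy–Schwarz inequality.

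For (b), first take $A=S$. The entries of $e_k(S)$ are $\varepsilon_{it}+X_{it}'(\beta_t-\bar\beta_k)$. The first claim follows from Assumption 2, Chebyshev's inequality and (a). Given $\pi$, the vector $X_{S,k}'e_k(S)$ is a sum of uncorrelated terms. It has mean zero because $\sum_{t\in I_k}(\beta_t-\bar\beta_k)=0$. Its expected squared norm is therefore at most $CmN=o(N^2)$.

For general $A$, the difference $e_k(A)-e_k(S)$ has entries $X_{it}'\bar\beta_{S\setminus A,k}$. Now use (a), the bound $\|\bar\beta_k\|\le C$, and $\|X_{S,k}'X_{S,k}/N_k-\Sigma_{SS}\|=o_P(1)$, which follows from (G2). ∎

### A.2. Proof of Theorem 1

The central step is an identity satisfied by both fixed points.

**Lemma A.3.** *Fix a horizon $\tau$. Let $v$ be $\bar v$ or $\underline v$, and put $\psi_v(x)=E\min\{1,Q(x,g;v)\}$. Then*

$$\log\frac{v(\tau)}{\sigma^2(0)}=\rho(0)\psi_v(0)+\int_{(0,\tau]}\psi_v\,d\rho+\int_0^\tau\frac{d\sigma^2}{v}. \tag{A.1}$$

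*Consequently $\bar v(\tau)\le e^D\underline v(\tau)$.*

*Proof.* Bounded variation gives $\int|g(u)^2-g(u-h)^2|\,du\le Ch$ for $h>0$. Thus $Q$ is Lipschitz in $x$, uniformly in $g$. Likewise $w=v-\sigma^2$, extended by zero to $u<0$, is Lipschitz. By (3) and Fubini's theorem,

$$\int_0^\tau\frac{w(u)-w(u-h)}{v(u)}\,du=\int_0^\tau\rho(x)\,E\big[\chi(x,g)\{Q(x,g;v)-Q(x+h,g;v)\}\big]dx.$$

Divide by $h$ and let $h\downarrow0$. By dominated convergence,
$$\int_0^\tau \frac{w'}{v}\,du=-\int_0^\tau\rho\,E[\chi\,\partial_xQ]\,dx.$$
The left side equals $\log\{v(\tau)/\sigma^2(0)\}-\int_0^\tau d\sigma^2/v$.

At a fixed point, $\chi=1$ where $Q<1$ and $\chi=0$ where $Q>1$. Moreover, $\partial_xQ=0$ almost everywhere on $\{x:Q=1\}$. Hence $\chi\,\partial_xQ=\partial_x\min\{1,Q\}$ almost everywhere, and the right side is $-\int_0^\tau\rho\,\psi_v'\,dx$. Integration by parts, with $\psi_v(\tau)=0$, gives (A.1).

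Now subtract (A.1) for $\underline v$ from (A.1) for $\bar v$. Since $\bar v\ge\underline v\ge\sigma^2$,
$$-1\le\psi_{\bar v}-\psi_{\underline v}\le0,\qquad-1/\sigma^2\le1/\bar v-1/\underline v\le0.$$
Only decreases in $\rho$ and $\sigma^2$ can therefore contribute positively, and they contribute at most $D$. ∎

We use a superscript $t_0$ when the sums over $t$ in (2) stop at $t_0$, with the normalizations unchanged.

**Lemma A.4.** *Let Assumption 4 hold, with $c\to1$ and $t_0/T\to\tau\in(0,1]$. Let $A$ be $A_c^{\circ,t_0}$ or $A_c^{*,t_0}$. Whenever $t/T\to u\in[0,\tau]$,*

$$\underline v(u)-o_P(1)\le v_t(A)\le\bar v(u)+o_P(1).$$

*Moreover, $A$ contains all but $o_P(s)$ of the regressors with $Q(x_a,g_a;\bar v)>1$.*

*Proof.* For a fixed indicator $\chi$, the Poisson sum $\sigma_t^2+\sum_a\chi(x_a,g_a)b_{at}^2$ has variance $O(1/s)$. Its mean converges to the expression for $v(u)$ in (3). Taking $\chi\equiv0$ and $\chi\equiv1$ proves the two bounds with $\underline v^{(0)}$ and $\bar v^{(0)}$ in place of the limits.

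Suppose they hold for the $i$th iterates. These iterates are Lipschitz and the $g_a^2$ have uniformly bounded variation, so the Riemann sums for $Q$ converge uniformly in $a$. Bounded convergence then gives, uniformly in $a$,

$$Q(x_a,g_a;\bar v^{(i)})-o_P(1)\le q_a^{t_0}(A)\le Q(x_a,g_a;\underline v^{(i)})+o_P(1).$$

By Lemma A.1(c), for every $\eta>0$, w.h.p.

$$\{a:Q(x_a,g_a;\underline v^{(i)})<1-\eta\}\subset S\setminus A\subset\{a:Q(x_a,g_a;\bar v^{(i)})\le1+\eta\}.$$

Apply the first paragraph to the two outer sets and let $\eta\downarrow0$. This proves the bounds for iterate $i+1$. Letting $i\to\infty$ proves them for the limits.

The same argument now gives the right-hand inclusion with $\bar v$ in place of $\bar v^{(i)}$. The expected number of regressors with $1<Q\le1+\eta$, divided by $s$, vanishes as $\eta\downarrow0$. This proves the last claim. ∎

*Proof of Theorem 1.* Part 1 is Lemma A.3 with $\tau=1$.

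Theorems 2 and 3 hold along every sequence of paths satisfying Assumption 1. They therefore hold uniformly over such paths, and we may apply them conditionally on the Poisson process. By a diagonal argument they remain valid when $c_0\uparrow1$ and $K\to\infty$ slowly enough. Part 3 then follows from Theorem 2 and Lemma A.4.

For part 2, put $c_N=1+C_1\epsilon$. For $t$ in the last block, bounded variation gives $E\|\beta_t-\beta_{T+1}\|^2\le C(\epsilon+1/T)\to0$. By Theorem 3, $\hat\beta$ is thus within $o_P(1)$ of the restriction of $\beta_{T+1}$ to $\hat A$. Lemma A.2(a), Theorem 3 and Lemma A.4 give in turn

$$\mathcal R(\hat\beta)=v_{T+1}(\hat A)+o_P(1)\le v_{T+1}(A_{c_N}^\circ)+o_P(1)\le\bar V+o_P(1).$$

For part 4, we drop the subscript $c_N$. The set $A^{\circ,t}$ is reached from $A^{\circ,t-1}$ by additions that each lower $F^t$, by Lemma A.1(b). Hence
$$F^t(A^{\circ,t})\le F^{t-1}(A^{\circ,t-1})+T^{-1}\log v_t(A^{\circ,t-1}).$$
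Also $\min F^t\ge\min F^{t-1}+T^{-1}\log v_t(A^{*,t})$. Summing over $t$,

$$0\le F(A^\circ)-\min F\le\frac1T\sum_{t=1}^T\log\frac{v_t(A^{\circ,t-1})}{v_t(A^{*,t})}.$$

The summands are bounded. If $D=0$, Lemmas A.3 and A.4 show that the summand at $t=\lceil\tau T\rceil$ is at most $o_P(1)$ for each $\tau$. By bounded convergence, $F(A^\circ)-\min F=o_P(1)$. Lemma A.1(d) gives $|A_c^*\setminus A^\circ_{c_N}|=o_P(s)$ for fixed $c>1$, and Theorem 3 completes the proof. ∎

### A.3. Proofs of the corollaries

*Proof of Corollary 1.* Take $\tau=1$. If $v$ is nondecreasing, then $Q$ is nonincreasing in $x\ge0$. Then $\chi$ is nondecreasing in $x$, and the next iterate is nondecreasing. Hence $v=\bar v$ is nondecreasing and $\chi=\mathbf 1\{x\ge x_g\}$, where $x_g=\min\{x\ge0:Q(x,g;v)\le1\}$. It follows that $v'(u)=\rho\,Eg(u-x_g)^2$ almost everywhere. For $z\ge1$,

$$\int_1^V\frac{dy}{\max\{y,z\}}=\rho\,E\int_0^1\frac{g(u-x_g)^2}{\max\{v(u),z\}}\,du. \tag{A.2}$$

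The left side is at least $\log(V/z)+1-1/z$, with equality if $z\le V$. The inner integral on the right is at most $\min\{1,H/z\}$. Therefore
$$\log V\le\varphi(z):=\log z+1/z-1+\rho\,E\min\{1,H/z\}.$$
Write $E\min\{1,H/z\}$ as the minimum over $z'$ of $E[H\mathbf 1\{H\le z'\}]/z+P(H>z')$, and minimize over $z$ first. This shows that $\min_{z\ge1}\varphi(z)=\log V_0$, which proves the upper bound.

Since $1\le v\le1+\omega$, there is a window $[u_0-\ell,u_0]\subset[0,1]$ on which $v$ rises by at most $\eta=\omega/\lfloor1/\ell\rfloor$. Take $z=v(u_0)$ in (A.2). If $x_g\le u_0-\ell$, the inner integral is $H/z$. Otherwise $x_g>0$, so $Q(x_g,g;v)=1$. In that case $\max\{v,z\}\le(1+\eta)v$ on $[x_g,1]$, and the inner integral is at least $1-\eta$. Thus $\log V\ge\varphi(z)-\rho\eta\ge\log V_0-\rho\eta$.

If $g$ is nonrandom, then $V_0=\min\{e^\rho,1+\omega\}$. Either $x_g=0$ and $V=1+\omega$, or $x_g>0$ and (A.2) with $z=1$ gives $V=e^\rho$. Since $V\le V_0$, we have $V=V_0$. ∎

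*Proof of Corollary 2.* In parts 1 and 3, $T^{-1}\sum_{t\le T}|v_t(\emptyset)-1-\omega|=o_P(1)$. Hence $\max_aq_a(\emptyset)\le R^2/\rho+o_P(1)$. So w.h.p. $A_{c_0}^\circ=\emptyset$ for some $c_0<1$, and Theorem 4 applies.

In part 1, a regime in which a share $f$ of the regressors is selected contributes $\ell\{c\rho f+\log(1+\omega(1-f))\}+o(1)$ to $F_c$. This expression is concave in $f$ and is uniquely minimized at $f=1$ if $c\rho<\log(1+\omega)$. Theorem 2 gives the claim about the posterior.

In part 2, Corollary 1 gives $V=e^\rho<1+\omega$, which forces $x_g>1-\ell$. Thus $Q(x,g;\bar v)>1$ for all $x\le1-\ell$. Apply Lemma A.4 and Theorem 3. ∎

### A.4. Proof of Theorem 2

Condition on $\pi$. Given the columns in $A$ and the irrelevant columns, the $y_{it}$ are independent normal with means $\sum_{a\in A}b_{at}X_{it,a}$ and variances $v_t(A)$. Let $p_A$ be this density evaluated at the data, and put
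$$h_c(A)=(2\pi e)^{-N/2}\exp\{-NF_c(A)/2\},$$
where $2\pi e$ is the usual Gaussian constant. By (G3) and a union bound over the $2^m$ subsets,

$$\max_A|\log p_A-\log h_0(A)|=o_P(N). \tag{A.3}$$

Consider any prior $\Pi$ over conditional densities for $y$ that depend only on the columns in a pool $J$. For a family $\mathcal J$ of pools, let $\mathcal M(\mathcal J)$ be the integral of the likelihood over $\{J\in\mathcal J\}$.

*An upper bound.* If $J\cap S=A$, the likelihood is a density in $y$ that does not involve the columns in $S\setminus A$. Its ratio to $p_A$ therefore has mean one. Markov's inequality, a union bound over $A$ and (A.3) give

$$\mathcal M(\mathcal J)\le e^{o_P(N)}\max_A\ \Pi(J\in\mathcal J,\ J\cap S=A)\,h_0(A). \tag{A.4}$$

*A lower bound.* Under $\Pi_c$, for any nonrandom sequence of sets $A$ of paths,

$$\mathcal M(\{A\})\ge e^{-o_P(N)}h_c(A). \tag{A.5}$$

To see this, fix a large $K$. Restrict the prior to $J=A$, regimes equal to the blocks, and all members of $A$ active. Require the slopes to be within $\epsilon s^{-1/2}$ of $\bar\beta_{ak}$ and the variances within $\epsilon$ of $\tilde v_k(A)$.

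Since $re^{-cL}=o(N)$, the pool has prior mass $e^{-cL|A|-o(N)}$. The other restrictions have mass $e^{-O(s+\log T)}=e^{-o(N)}$. By Lemma A.2(b) and (G2), the residual sum of squares in block $k$ is at most $N_k\{\tilde v_k(A)+C\epsilon+o_P(1)\}$. By Lemma A.1(e), the log-likelihood is then at least $\log h_0(A)-C\epsilon N-o_P(N)$. As $\epsilon$ is arbitrary, (A.5) follows.

*Part 1.* We have $\Pi_c(J\cap S=A)\le e^{-cL|A|}$. Requiring in addition that $|J\setminus S|\ge d=\lceil\delta s\rceil$ multiplies this bound by
$$\binom rde^{-cLd}\le e^{-(c-1)\delta N/2+o(N)}.$$
Compare (A.4) with (A.5) at $A_c^*$. For every $\delta>0$, the pools with $|J\setminus S|\ge\delta s$ or $F_c(J\cap S)\ge\min F_c+\delta$ have vanishing posterior mass. Lemma A.1(d) gives the claim.

*Part 2.* Now let $\Pi$ be the true law of $\pi$, with the paths and variances known. Its marginal likelihood $p$ is the true density of $y$ given $X$. If $p'$ is the marginal likelihood under $\Pi_c$, then $E(p'/p)\le1$. Markov's inequality and (A.5), for $c$ arbitrarily close to one, give $p\ge e^{-o_P(N)}h_1(A_1^*)$.

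Draw $\pi'$ from the posterior. Let $A$ be the set of paths $a$ for which $\pi(a)$ lies in the range of $\pi'$. The prior probability that this range contains $k$ given regressors is at most $(m/r)^k\le e^{-Lk}$. By (A.4), $F_1(A)=\min F_1+o_P(1)$. By Lemma A.1(d), $E|A\setminus A_{c_0}^*|=o(s)$.

Let $U$ be the set of paths outside $A_{c_0}^*$, and put $\mu_j=P(j\in\pi(U)\mid\text{data})$. Since $\pi$ and $\pi'$ are i.i.d. given the data,
$$E\sum_j\mu_j^2=E|\pi(U)\cap\pi'(U)|\le E|A\setminus A_{c_0}^*|=o(s).$$
If $|\hat J|\le C's$, the Cauchy–Schwarz inequality gives $E|\hat J\cap\pi(U)|=E\sum_{j\in\hat J}\mu_j=o(s)$. Truncation extends this to $|\hat J|=O_P(s)$.

The best forecast is $X_{i,T+1}'E(\beta_{T+1}\mid\text{data})$. Its mean squared error is
$$\sigma_{T+1}^2+\|\beta_{T+1}\|^2-E\langle\beta_{T+1}(\pi),\beta_{T+1}(\pi')\rangle.$$
Only regressors in both ranges contribute to the inner product. By $xy\le(x^2+y^2)/2$ and the exchangeability of $\pi$ and $\pi'$, its mean is at most
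$$E\sum_{a\in A}b_{a,T+1}^2\le\sum_{a\in A_{c_0}^*}b_{a,T+1}^2+o(1).$$
This proves the forecast bound. ∎

### A.5. Proof of Theorem 3

Let $S^+=\{j:|\Sigma_{j,a(j)}|\ge L^{-1/2}\}$. It contains $S$, and the row-sum bound gives $|S^+|\le Cm\sqrt L=o(N)$.

Write $X_{it}=\Gamma X_{S,it}+\xi_{it}$ with $\Gamma=\Sigma_{\cdot S}\Sigma_{SS}^{-1}$. Then $\|\Gamma\|\le C$. Given $\pi$, the $\xi_{it}$ are i.i.d. Gaussian with covariance at most $\Sigma$, and they are independent of all the $e_k(A)$. By the definition of $W_j$,

$$\big|(\Sigma\bar\beta_{S\setminus A,k})_j-\Sigma_{j,a(j)}\bar\beta_{a(j),k}\mathbf 1\{a(j)\notin A\}\big|\le Cs^{-1/2}W_j. \tag{A.6}$$

*Step 1: uniform bounds.* For $\delta\in(0,1]$, there are at most $e^{\delta N/2+o(N)}$ sets $U\supset S^+$ with $|U\setminus S^+|\le\delta s$. By (G1), (G2), Lemma A.2(b) and a union bound, w.h.p. all of them satisfy

$$\|X_{U,k}'X_{U,k}/N_k-\Sigma_{UU}\|+\|X_{U,k}'e_k(S)/N_k\|\le C_K\sqrt\delta, \tag{A.7}$$

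where $C_K$ may depend on $K$. For the second term, the part due to $\Gamma X_{S,it}$ is $o_P(1)$. The part due to $\xi_{it}$ is conditionally Gaussian with covariance at most $C\|e_k(S)\|^2N_k^{-2}I$.

*Step 2: least squares.* Call a random set $J$ *clean* if all but $o_P(s)$ of its members satisfy $j\in S^+$ and $a(j)\in J$. Let $J$ be clean, and put $A=J\cap S$.

By (A.7) with $\delta$ arbitrarily small, $X_{J,k}'X_{J,k}/N_k$ w.h.p. has eigenvalues at least $1/C$. Also, $X_{J,k}'e_k(A)/N_k$ is within $o_P(1)$ of $(\Sigma\bar\beta_{S\setminus A,k})_J$. The latter has norm $o_P(1)$ by (A.6), cleanliness and Lemma A.2(a). Hence

$$\|\hat\beta_k-\bar\beta_{A,k}\|=o_P(1),\qquad\|\hat e_k-e_k(A)\|=o_P(\sqrt N). \tag{A.8}$$

*Step 3: the scores.* Define vectors $\theta_j$ and $\zeta_j(A)$, indexed by blocks, by

$$\theta_{jk}=\sqrt{\frac{N_k}{\tilde v_k(A)}}\ \Sigma_{j,a(j)}\bar\beta_{a(j),k}\mathbf 1\{a(j)\notin A\},\qquad\zeta_{jk}(A)=\frac{\xi_{jk}'e_k(A)}{\|e_k(A)\|}.$$

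Then $\|\theta_j\|^2=2L\,\Sigma_{j,a(j)}^2\,\tilde q_{a(j)}(A)\,\mathbf 1\{a(j)\notin A\}$, which is at most $C$ outside $S^+$. We control three sources of error in $\hat z_j$.

First, by Lemma A.2 and (A.6), the squares of $X_{jk}'e_k(A)/\|e_k(A)\|-\theta_{jk}-\zeta_{jk}(A)$ sum over $j$ to $o_P(N)$.

Second, the vector $d_k=\hat e_k/\|\hat e_k\|-e_k(A)/\|e_k(A)\|$ has norm $o_P(1)$ by (A.8). By (A.7) with $\delta=1$, the $\lfloor s\rfloor$ largest values of $(X_{jk}'d_k)^2$ sum to $o_P(N)$.

Third, for nonrandom $A$ consider
$$\sum_{j\in S^+}\|\zeta_j(A)\|^2\qquad\text{and}\qquad\sum_j\Big(\|\zeta_j(A)\|-\sqrt{(2+\epsilon)L}\Big)_+^2.$$
Conditionally on the $e_k(A)$, the entries of each $\zeta_j(A)$ are independent centered normals with variance at most one. The two sums therefore have means at most $K|S^+|$ and $C_Kre^{-(1+\epsilon/4)L}$, both of which are $o(N)$. Their square roots are 1-Lipschitz in $\zeta$. By (G1) and a union bound over the $2^m$ subsets, both sums are $o_P(N)$ uniformly in $A$.

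A sum of squares of order $o_P(N)$ has only $o_P(s)$ terms that exceed a fixed multiple of $L$. So for each fixed $\eta>0$, the following holds outside an *exceptional* set of $o_P(s)$ regressors. No $j\notin S^+$ is added in the next round, and every $j\in S^+$ satisfies

$$\Big|\frac{\|\hat z_j\|^2}{2L}-\Sigma_{j,a(j)}^2\,\tilde q_{a(j)}(A)\,\mathbf 1\{a(j)\notin A\}\Big|\le\eta. \tag{A.9}$$

*Step 4: induction over rounds.* Take $\eta\le\epsilon$ small. If a nonexceptional $j$ is added, then $a(j)\notin A$ and $\Sigma_{j,a(j)}^2\tilde q_{a(j)}(A)\ge1+\epsilon-\eta$. In particular, $\Sigma_{j,a(j)}^2\ge1/C$. By the row-sum bound, at most $C$ such regressors share the same $a(j)$.

If $j\ne a(j)$, the eigenvalue bound gives $\Sigma_{j,a(j)}^2\le1-1/C$. For small $\eta$, (A.9) then shows that $a(j)$ is added too, unless it is exceptional. The enlarged set is therefore clean.

The empty set is clean, so after any fixed number of rounds the selected set is clean and w.h.p. has at most $Cs$ members. This constant depends neither on $K$ nor on the number of rounds. Every round but the last adds at least $\epsilon s$ regressors, so w.h.p. there are at most $CK$ rounds. Now (A.8) gives the claim about $\hat\beta_k$. If $\Sigma=I$, then $S^+=S$, and cleanliness gives $|\hat J\setminus S|=o_P(s)$.

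*Step 5: the last round.* Let $A$ be the relevant set selected before the last round. Let $A'$ consist of $\hat A$ and the exceptional members of $S$ in that round. W.h.p. $|A'\setminus A|\le2\epsilon s$, and (A.9) gives $\tilde q_a(A)\le1+2\epsilon$ for all $a\notin A'$. By Lemma A.1(a) and (e), $q_a(A')\le1+C_1\epsilon$ for all $a\notin A'$. Hence $A^\circ_{1+C_1\epsilon}\subset A'$, and $|A'\setminus\hat A|=o_P(s)$. ∎

### A.6. Proof of Theorem 4

*Part 1.* We change measure on the record of the procedure's queries, an approach used for query lower bounds by Simchowitz et al. (2018). Fix any randomization used by the procedure.

Put $B=A_{c_0}^\circ$, take $c_0<c_1<c_2<1$, and let $d=\lceil\delta s\rceil$. By Lemma A.1(a), for small $\delta$,

$$q_a(A)\le c_1\quad\text{whenever }a\notin B,\ A\supset B\text{ and }|A\setminus B|\le2d. \tag{A.10}$$

Let $\mathcal E$ be the event that at least $d$ members of $S\setminus B$ are inspected. It suffices to show that $P(\mathcal E)\to0$.

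View $b_a$, $\sigma^2$ and $v(A)$ as vectors in $\mathbb R^N$, and put $e(A)=y-\sum_{a\in A}b_a\circ X_{\pi(a)}$. Define a law $P_0$ under which $(\pi,X)$ is unchanged, while $e(B)$ is independent of it and distributed as $N(0,\operatorname{diag}v(B))$. Writing $\phi_\Omega$ for the $N(0,\Omega)$ density, we have $dP/dP_0=\phi_{\operatorname{diag}\sigma^2}(e(S))/p_B$.

Under $P_0$, given the placement of $B$, the data are independent of the placement of the other paths. Therefore

$$P_0(\mathcal E)\le2^m\{M/(r-m)\}^d=e^{-Ld+o(N)}. \tag{A.11}$$

*The likelihood ratio of the record.* Stop the procedure when $\mathcal E$ first occurs. Let $A$ consist of $B$ and the $d$ paths found. Put $h=e(A)/v(A)$ entrywise, and $w_a=b_a\circ h$ for $a\notin A$.

Let the record $\mathcal G$ contain $y$, the placement and columns of $B$, all answers so far, and the path, if any, carried by each inspected regressor. On $\mathcal E$, add the answers to the screens $w_a$. Let $\mathsf P$ project onto the span of all screens. Its rank is $o(N)$.

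Under $P_0$, given $\mathcal G$, the remaining paths are placed by a uniform injection $\pi'$ into the unrevealed columns. The components of those columns orthogonal to the screens are independent $N(0,I-\mathsf P)$ vectors, because each query was a linear measurement chosen from earlier answers. Integrating these components out shows that, on $\mathcal E$, the ratio $\Lambda=E_0(dP/dP_0\mid\mathcal G)$ is the average over $\pi'$ of $\phi_\Omega(x)/p_B$, where

$$x=e(A)-\sum_{a\notin A}b_a\circ\mathsf PX_{\pi'(a)},\qquad\Omega=\operatorname{diag}v(A)-\sum_{a\notin A}\operatorname{diag}(b_a)\,\mathsf P\operatorname{diag}(b_a).$$

We have $\Omega\succeq\operatorname{diag}\sigma^2$, and the subtracted matrix has trace $o(N)$. Hence $\log\det\Omega=\log\det\operatorname{diag}v(A)-o(N)$. Since $\mathsf Pw_a=w_a$,

$$-\tfrac12x'\Omega^{-1}x\le-h'x+\tfrac12h'\Omega h=-\tfrac12h'e(A)+\sum_{a\notin A}\big(w_a'X_{\pi'(a)}-\tfrac12\|w_a\|^2\big).$$

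Let $\Xi_A$ be the average of $\prod_{a\notin A}\exp(w_a'X_{\pi'(a)}-\|w_a\|^2/2)$ over all injections into the regressors outside $\pi(A)$. As $M+m=o(r)$, enlarging the set of injections in this way costs a factor of at most $2^m$. By (A.3), Lemma A.1(b) and (A.10), under $P$,

$$\log\Lambda\le\log(p_A/p_B)+\log\Xi_A+o(N)\le c_1Ld+\log\Xi_A+o_P(N). \tag{A.12}$$

*Bounding $\Xi_A$.* Fix a nonrandom $A\supset B$ with $|A\setminus B|=d$, and work under $P$. The mean of $\|w_a\|^2$ is $2Lq_a(A)\le2Lc_1$. By (G3), w.h.p. $\|w_a\|^2\le2L$ and $\|h\|^2\le CN$ for all such $A$ and all $a\notin A$.

Given $\pi$ and $e(A)$, we have $X_{\pi(a)}=w_a+\zeta_a$ for $a\notin A$. The array $\zeta$ is centered Gaussian, is independent across observations, and has covariance at most $I$. Put $Z_a=\max_{a'\notin A}|w_{a'}'\zeta_a|$. Summation by parts and Assumption 1 give
$$Z_a\le Cs^{-1/2}\max_{t_0\le T}\Big|\sum_{t\le t_0}\sum_ih_{it}\zeta_{a,it}\Big|.$$
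By Doob's inequality, the conditional mean of $\sum_aZ_a$ is at most $C\sqrt{sN}$. This sum is $\sqrt{2Lm}$-Lipschitz in $\zeta$. By (G1) and a union bound, it is $O_P(\sqrt{sN})=o_P(N)$ uniformly in $A$.

Now average $\Xi_A$ over the irrelevant columns. A factor placed on an irrelevant column has mean one, independently across columns. A factor placed on $\pi(a)$ is at most $\exp(\|w_a\|^2/2+Z_a)\le e^{L+Z_a}$. A uniform injection covers $k$ given columns with probability at most $\{m/(r-m)\}^k\le e^{-Lk}$. Summing over the set of relevant columns covered,
$$E(\Xi_A\mid\pi,X_S,\varepsilon)\le2^m\exp\Big(\sum_aZ_a\Big).$$
Markov's inequality and a union bound give $\max_A\log\Xi_A\le o_P(N)$.

By (A.12), $P(\mathcal E,\ \Lambda>e^{c_2Ld})\to0$. Since $Ld\ge\delta N/2$, (A.11) yields
$$P(\mathcal E)\le o(1)+e^{c_2Ld}P_0(\mathcal E)\to0.$$

*Part 2.* It suffices to treat small $\delta$. Let $\mathcal J$ be the family of pools with $\delta s\le|J\cap S|\le2\delta s$. By Lemma A.1(b) and (A.10) with $B=\emptyset$, these pools satisfy $F_c(J\cap S)\ge F_c(\emptyset)+(1-c_1)\delta$. By (A.4) and (A.5),

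$$\mathcal M(\mathcal J)/\mathcal M(\{\emptyset\})\le e^{-(1-c_1)\delta N/2+o_P(N)}.$$

The initial law of the chain is bounded by the posterior divided by the posterior mass of the empty pool. By invariance, the same bound holds at every step. The displayed ratio therefore bounds the probability of being in $\mathcal J$ at any given step. A local sampler must enter $\mathcal J$ when it first reaches $|J\cap S|\ge\delta s$. A union bound over $e^{\kappa N}$ steps, with $\kappa=(1-c_1)\delta/4$, completes the proof. ∎
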